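# Online Linear Regression with Long-Term Memory: a Switch Costs $\sqrt d$ in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online least squares against comparators that switch $k$ times within an unknown pool of $m$ vectors in $\mathbb R^d$. Known efficient forecasters with logarithmic regret pay order $d$ for every switch. We propose a polynomial-time forecaster with regret $\widetilde O(md+k\sqrt d)$ for adversarial labels and i.i.d. features from an arbitrary unknown distribution. Under the bipartite planted clique conjecture, the exponent $1/2$ is optimal even for $m=2$.

## 1 Introduction

Let $\mathcal X$ be a subset of the unit ball of $\mathbb R^d$. Let $K$ be a convex compact subset of the ball of radius $B\ge1$ such that $|\langle u,x\rangle|\le1$ for all $u\in K$ and $x\in\mathcal X$. On each of $T\ge2$ rounds, a forecaster sees $x_t\in\mathcal X$, predicts $p_t$, and then sees $y_t\in[-1,1]$. Its regret against $u_1,\dots,u_T\in K$ is
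$$R_T=\sum_{t=1}^T(y_t-p_t)^2-\sum_{t=1}^T(y_t-\langle u_t,x_t\rangle)^2 .$$
Suppose that the comparator switches at most $k$ times and takes at most $m\ll k$ distinct values. A forecaster has *long-term memory* if it pays for learning each value once, however often that value returns.

For finitely many experts, Freund asked whether this can be done efficiently. Bousquet and Warmuth (2002) solved his problem by extending the fixed share algorithm of Herbster and Warmuth (1998). Koolen, Adamskiy and Warmuth (2012, Section 5) posed the problem for linear regression. The difficulty there is computational. Since the square loss is mixable (Vovk, 2001), aggregating all comparators with values in a $1/T$-net of $K$ gives $R_T=O((md+k)\log(BT))$, but takes exponential time. Polynomial-time methods restart after each switch and give $\widetilde O((k+1)d)$ (Kozat and Singer, 2008; Hazan and Seshadhri, 2009). Herbster, Pasteris and Tse (2020) obtained an efficient long-term memory bound for kernel classifiers, with regret growing as $\sqrt T$. Assos, Brahmbhatt and Hazan (2026) study small pools in online convex optimization and relate the problem to assumptions of planted clique type. We know of no efficient forecaster whose regret is polylogarithmic in $T$ and whose cost per switch is $d^{1-\Omega(1)}$, even for i.i.d. features.

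Our approach is related to the change point detector of Markovich and Puchkin (2024). They compute fixed share in closed form for a continuum of experts with a Gaussian prior and quadratic losses. They raise an alarm when it gets far ahead of a static forecaster. Our forecaster uses this form of fixed share.

For the upper bound, we run such a detector on the forecaster's own residuals and choose the predictions so that it never fires. Its experts try to explain the current residuals by earlier predictors and earlier residuals. If they all fail, the gradients accumulated on different segments are almost orthogonal, so no single vector gains much on many segments. For the lower bound, we compute a similar test statistic for a hypothetical forecaster with cheaper switches. The resulting test detects a planted biclique.

Several other tools are borrowed. Predicting so as to defeat a family of tests is defensive forecasting (Vovk, Takemura and Shafer, 2005). Inner products of per-task gradients, with their square-root threshold, appear in the well-specified batch model of Kong et al. (2020). Awasthi et al. (2015) used an online learner to detect planted cliques.

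**Contribution.**

- We give a polynomial-time forecaster with $R_T=\widetilde O(md+k\sqrt d)$ for i.i.d. features and adversarial labels. It does not know $m$, $k$ or the feature distribution, and it needs no tail or eigenvalue condition.
- Under the bipartite planted clique conjecture, we rule out the cost $d^{1/2-\varepsilon}$ per switch, even with $m=2$ and an additive term $\mathrm{poly}(d)\,T^{1/2-\varepsilon}$. Thus the Bousquet–Warmuth guarantee has no efficient counterpart in linear regression, and $1/2$ is the exact exponent for i.i.d. features.
- For arbitrary features, this leaves the exponent between $1/2$ and $1$. We do not close that gap under an established conjecture. We prove that any exponent below $1$ would solve a testing problem on which all polynomials of degree $d^{\Omega(1)}$ fail.

**Paper structure.** Section 2 describes the version of fixed share that we need. Section 3 presents the forecaster and its regret bound, and Section 4 gives the lower bounds. The proofs are in the appendices.

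**Notation.** We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$. The symbol $\widetilde O$ hides powers of $\log(BdT)$. An interval is a set of consecutive rounds, and $\mathrm{size}(J)$ is the number of maximal intervals in a set of rounds $J$. The $\sigma$-algebra $\mathcal F_t$ contains everything up to the end of round $t$. Running time counts operations on real numbers.

## 2 Fixed Share over a Growing Library

A *probe* is a function $f:\mathcal X\times[-1,1]\to\mathbb R$ that is $1$-Lipschitz in its second argument. Before round $t$ we are given a finite, $\mathcal F_{t-1}$-measurable library $\mathcal G_t$ of probes, with $\mathcal G_1=\{0\}$. An expert is a pair $(f,\theta)$ with $\theta\in\mathbb R$. Put
$$g_t=\frac{y_t-p_t}2\in[-1,1],\qquad f_t=f(x_t,p_t),\qquad \ell_t(f,\theta)=\tfrac12\theta^2f_t^2-\theta g_tf_t .$$
The static expert $\theta=0$ has zero loss. Another expert beats it only if its probe is correlated with the residuals $g_t$.

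Let $\pi_t$ be the product of the uniform distribution on $\mathcal G_t$ and $\mathcal N(0,1)$. With $\alpha=1/T$, $w_0=\pi_1$ and $V_0=1$, the fixed share weights are
$$v_t=e^{-\ell_t}w_{t-1},\qquad V_t=\int dv_t,\qquad w_t=(1-\alpha)v_t+\alpha V_t\pi_{t+1}.\tag{1}$$
A large $V_t$ means that fixed share is far ahead of the static expert. To prevent this, define
$$h(a)=e^{-a^2/2}\sinh a,\qquad H_t(x,p)=\int h\big(\theta f(x,p)\big)\,dw_{t-1}(f,\theta).$$
We predict $p_t=F_t(x_t)$, where the function $F_t$ is defined as follows.

- If $H_t(x,1)\ge0$, then $F_t(x)=1$.
- Otherwise, if $H_t(x,-1)\le0$, then $F_t(x)=-1$.
- Otherwise, $F_t(x)$ is a point $p\in[-1,1]$ with $|H_t(x,p)|\le1/T$, found by bisection.

The function $F_t$ is $\mathcal F_{t-1}$-measurable and can be evaluated at any $x$, also after round $t$.

**Lemma 2.1.** *Suppose that every library has at most $N_0$ probes. Then $F_t(x)$ can be computed with $O(TN_0\log T)$ operations and probe evaluations. Moreover, for all data sequences, all $s\le t$ and all $f\in\mathcal G_s$,*
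$$\Big(\sum_{j=s}^tg_jf_j\Big)^2\le\Big(1+\sum_{j=s}^tf_j^2\Big)\Big[2\log(15TN_0)+\log\Big(1+\sum_{j=s}^tf_j^2\Big)\Big].$$

The proof is in Appendix A.

## 3 Application to Regression with Long-Term Memory

It remains to choose the library. Fix $\delta\in(0,1)$ and put $\Lambda=20\log(2BdT/\delta)$. The library stores two kinds of information.

The first kind consists of linear approximations of past predictors. For $r<s$, let $\widehat u_{r,s}\in K$ minimize
$$\sum_{j=r}^{s-1}\big(F_r(x_j)-\langle u,x_j\rangle\big)^2\tag{2}$$
over $u\in K$, up to an additive error $1$. This fit uses only features that arrived after $F_r$ was fixed. It needs none of their labels, so it does not matter which comparator was active on those rounds.

The second kind consists of whitened gradients. Let $M_t=B^{-2}I_d+\sum_{j\le t}x_jx_j^\top$. For $\tau,L\in\{1,2,4,\dots\}$ with $2\tau<T$ and $L\le T$, define
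$$\varepsilon_{\tau,L}=\min\Big\{\frac1{8\Lambda},\frac{L\sqrt d}{\tau}\Big\},\qquad \mathcal A_{\tau,L}=\{x:x^\top M_\tau^{-1}x\le\varepsilon_{\tau,L}\},$$
$$\xi_{\tau,L}(x)=\sqrt{\tau/L}\;M_{2\tau}^{-1/2}x\;\mathbb 1(x\in\mathcal A_{\tau,L}).$$
Estimating leverage from a subsample in this way follows Cohen et al. (2015). Since $M_{2\tau}\succeq M_\tau$, we always have $\|\xi_{\tau,L}(x)\|^2\le\sqrt d$. An interval $S$ is *$(\tau,L)$-admissible* if it has length $L$ and starts after round $2\tau$. For such an interval, put $z_S^{\tau,L}=\sum_{t\in S}g_t\,\xi_{\tau,L}(x_t)$.

> **Algorithm 3.1 (Regression with long-term memory).**
>
> **Input:** $K$, $B$, $T$, $\delta$. **For** $t=1,\dots,T$:
>
> 1. Form $\mathcal G_t$ from the zero probe and the following probes:
>    - *recall probes* $\langle\widehat u_{r,s},x\rangle-p$, for $r<s\le t$;
>    - *coordinate probes* $\langle e_i,\xi_{\tau,L}(x)\rangle$, for $i\le d$ and $2\tau<t$;
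>    - *correlation probes* $\langle z_S^{\tau,L},\xi_{\tau,L}(x)\rangle$, for $(\tau,L)$-admissible $S$ ending before $t$.
> 2. Compute $w_{t-1}$ from (1), observe $x_t$ and predict $p_t=F_t(x_t)$.
> 3. Observe $y_t$ and compute $v_t$ and $V_t$.

Each library has at most $4dT^3$ probes. The algorithm evaluates $F_r(x_j)$ for at most $T^2$ pairs and solves at most $T^2$ convex problems (2). Hence it runs in time $\mathrm{poly}(d,T)$ whenever convex quadratics can be approximately minimized over $K$ in polynomial time, as for balls and boxes. We have not optimized this polynomial or the logarithmic factors below.

We work in the hybrid model of Lazaric and Munos (2009).

**Assumption 3.2.** Each $x_t$ has the same unknown distribution $P$ and is independent of $\mathcal F_{t-1}$. The label $y_t$ may depend arbitrarily on the past, on $x_t$ and on $p_t$.

**Theorem 3.3.** *Under Assumption 3.2, with probability at least $1-\delta$, Algorithm 3.1 satisfies*
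$$\sum_{t\in J}\big[(y_t-p_t)^2-(y_t-\langle u,x_t\rangle)^2\big]\lesssim\Lambda^5d+\Lambda^4\,\mathrm{size}(J)\sqrt d$$
*simultaneously for all $J\subseteq\{1,\dots,T\}$ and $u\in K$. On the same event, every comparator with at most $k$ switches and $m$ values satisfies*
$$R_T\lesssim\Lambda^5md+\Lambda^4k\sqrt d .$$

Thus the full price $d$ is paid only once for each vector of the pool. Both the pool and the switching times may be chosen in hindsight. The proof is in Appendix B.

## 4 Computational Lower Bounds

Both lower bounds use the difference between the cumulative losses of the static prediction $0$ and a tracking forecaster:
$$\widehat S_T=\sum_{t=1}^Ty_t^2-\sum_{t=1}^T(y_t-p_t)^2 .\tag{3}$$
If the labels are random signs, no forecaster can make $\widehat S_T$ large. If one vector keeps returning, a forecaster with cheap switches must do so. In this section forecasters may be randomized, and $\varepsilon\in(0,1/2)$ and $c>0$ are arbitrary constants.

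### 4.1 Random Features

In the bipartite planted clique problem, we observe $A\in\{\pm1\}^{N\times d}$. Under the null, its entries are independent uniform signs. Under the alternative, a uniformly random $n\times\kappa$ submatrix is then overwritten with ones.

**Conjecture 4.1** (Brennan and Bresler, 2020, Conjecture 2.3). *If $N$ and $d$ are polynomial in one another, $n=o(\sqrt N)$ and $\kappa=o(\sqrt d)$, then no randomized polynomial-time test has both error probabilities tending to zero.*

**Theorem 4.2.** *Let $P$ be uniform on $\{e_1,\dots,e_d\}$ and let $K=[0,1]^d$. Under Conjecture 4.1, no forecaster running in time $\mathrm{poly}(d,T)$ satisfies*
$$\mathbb ER_T\le\big(d^cT^{1/2-\varepsilon}+kd^{1/2-\varepsilon}\big)\log^c(dT)$$
*for all labels allowed by Assumption 3.2 and all fixed comparators with at most $k$ switches and two values.*

Theorem 3.3 with $\delta=1/T$ bounds the expected regret in the same setting, so the two exponents match.

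### 4.2 Arbitrary Features

The next result indicates that Assumption 3.2 cannot be dropped. In the *planted slab* problem, we observe $N$ blocks of $L$ vectors in $\mathbb R^d$. Under the null, all vectors are independent and standard Gaussian. Under the alternative, we draw a uniform unit vector $v$ and a uniform set of $n$ blocks. In every vector of these blocks, the component along $v$ is replaced by an independent uniform draw from $[\gamma/2,\gamma]$, where $\gamma=d^{-1/4}$.

**Theorem 4.3.** *Let $\mathcal X$ and $K$ be the unit ball. Put $L=\lfloor d^{1-\varepsilon/2}\rfloor$, $n=d^{\lceil(c+2)/(2\varepsilon)\rceil}$ and $N=n^2d$.*

*(i) Suppose that a polynomial-time forecaster satisfies*
$$\mathbb ER_T\le\big(d^cT^{1/2-\varepsilon}+kd^{1-\varepsilon}\big)\log^c(dT)$$
*for all data sequences and all comparators with at most $k$ switches and two values. Then the planted slab problem has a polynomial-time test with vanishing errors.*

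*(ii) If $L\ge2$, every polynomial $\phi$ of the observations of degree at most $d/L$ satisfies*
$$(\mathbb E_1\phi-\mathbb E_0\phi)^2\le(e^{7/d}-1)\operatorname{Var}_0\phi,$$
*where the indices $0$ and $1$ denote the null and the alternative.*

Both statements are unconditional. A bound such as (ii) is the customary low-degree evidence of hardness (Kunisky, Wein and Bandeira, 2019), but it does not prove hardness. If the slab problem is hard, then the cost $d$ of restarting is essentially optimal for arbitrary features. The proofs are in Appendix C.

## References

- A. Assos, A. Brahmbhatt, E. Hazan. Tracking a small set of experts in online convex optimization. arXiv:2610.20416, 2026.
- P. Awasthi, M. Charikar, K. Lai, A. Risteski. Label optimal regret bounds for online local learning. COLT, 2015.
- O. Bousquet, M. Warmuth. Tracking a small set of experts by mixing past posteriors. JMLR, 2002.
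- M. Brennan, G. Bresler. Reducibility and statistical-computational gaps from secret leakage. arXiv:2005.08099, 2020.
- M. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, A. Sidford. Uniform sampling for matrix approximation. ITCS, 2015.
- E. Hazan, C. Seshadhri. Efficient learning algorithms for changing environments. ICML, 2009.
- M. Herbster, S. Pasteris, L. Tse. Online multitask learning with long-term memory. NeurIPS, 2020.
- M. Herbster, M. Warmuth. Tracking the best expert. Machine Learning, 1998.
- W. Kong, R. Somani, Z. Song, S. Kakade, S. Oh. Meta-learning for mixed linear regression. ICML, 2020.
- W. Koolen, D. Adamskiy, M. Warmuth. Putting Bayes to sleep. NIPS, 2012.
- S. Kozat, A. Singer. Universal switching linear least squares prediction. IEEE Transactions on Signal Processing, 2008.
- D. Kunisky, A. Wein, A. Bandeira. Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636, 2019.
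- A. Lazaric, R. Munos. Hybrid stochastic-adversarial on-line learning. COLT, 2009.
- A. Markovich, N. Puchkin. Score-based change point detection via tracking the best of infinitely many experts. arXiv:2408.14073, 2024.
- J. Tropp. User-friendly tail bounds for sums of random matrices. Foundations of Computational Mathematics, 2012.
- V. Vovk. Competitive on-line statistics. International Statistical Review, 2001.
- V. Vovk, A. Takemura, G. Shafer. Defensive forecasting. AISTATS, 2005.

## Appendix A. Proof of Lemma 2.1

**Step 1: the weights stay bounded.** For $|g|\le1$, convexity in $g$ and the inequality $\cosh a\le e^{a^2/2}$ give
$$e^{ga-a^2/2}\le(\cosh a+g\sinh a)\,e^{-a^2/2}\le1+g\,h(a).$$
The measure $w_{t-1}$ has mass $V_{t-1}$, so $V_t\le V_{t-1}+g_tH_t(x_t,p_t)$. We have $g_t\le0$ when $p_t=1$ and $g_t\ge0$ when $p_t=-1$. Hence $g_tH_t(x_t,p_t)\le1/T$ in all three cases defining $F_t$, and $V_t\le2$ for all $t$.

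**Step 2: the bound on an interval.** Gaussian integration gives
$$Z(a,b):=\mathbb E_{\theta\sim\mathcal N(0,1)}e^{b\theta-a\theta^2/2}=(1+a)^{-1/2}\exp\frac{b^2}{2(1+a)} .$$
The claim is trivial for $s=1$. For $s\ge2$, put $a=\sum_{j=s}^tf_j^2$ and $b=\sum_{j=s}^tg_jf_j$. Keeping in (1) only the mass that enters on round $s$, we obtain
$$2\ge V_t\ge\alpha(1-\alpha)^{t-s}V_{s-1}Z(a,b)/N_0 .$$
The zero probe gives $V_{s-1}\ge(1-\alpha)^{T-1}\ge1/e$. Thus $Z(a,b)\le2e^2TN_0\le15TN_0$, which is the stated inequality.

**Step 3: computation.** The measure $w_{t-1}$ is a mixture of at most $TN_0$ Gaussians, one for each probe and entry round. Consider a component with accumulated sums $a,b$, and write $f=f(x,p)$. Its contribution to $H_t(x,p)$ is a known multiple of $Z(a+f^2,b+f)-Z(a+f^2,b-f)$. Its variance is at most $1$, and its mean has absolute value $|b|/(1+a)\le\sqrt T$. Since $|h'|\le1$ and the total mass is at most $2$, the function $H_t(x,\cdot)$ is $O(\sqrt T)$-Lipschitz. Therefore bisection needs $O(\log T)$ steps. ∎

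## Appendix B. Proofs of the Results from Section 3

### B.1 Proof insights and preliminaries

The probes of Algorithm 3.1 are bounded by $T\sqrt d$, and $N_0\le4dT^3$. Hence Lemma 2.1 gives, for every interval $S$ and every probe available at its start,
$$\Big|\sum_{t\in S}g_tf_t\Big|\le\sqrt{\Lambda\Big(1+\sum_{t\in S}f_t^2\Big)}.\tag{4}$$

We will split the regret against $u$ into two parts. The first is the regret against a recalled vector $\widehat u$, which (4) controls directly. The second is the inner product of $u-\widehat u$ with a sum of $n$ interval gradients. The triangle inequality bounds the squared norm of that sum by about $n^2d$. The correlation probes reduce this to about $nd+n^2\sqrt d$, although the algorithm never examines the $n$ intervals together.

Let $X\sim P$ be independent of everything else. Put $\|\Delta\|_P^2=\mathbb E_X\langle\Delta,X\rangle^2$ and $\mathrm{err}_t(u)=\mathbb E_X(F_t(X)-\langle u,X\rangle)^2$. We omit the indices $\tau,L$ when they are fixed.

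**Lemma B.1.** *With probability at least $1-\delta/2$, the following statements hold for all $J$, $u\in K$, $\Delta\in K-K$, $r<s$ and $(\tau,L)$.*

*(a)* $\sum_{t\in J}\mathrm{err}_t(u)\lesssim\sum_{t\in J}(p_t-\langle u,x_t\rangle)^2+(d+\mathrm{size}(J))\Lambda$.

*(b)* $\sum_{j=r}^{s-1}(F_r(x_j)-\langle u,x_j\rangle)^2\lesssim(s-r)\,\mathrm{err}_r(u)+d\Lambda$.

*(c) Each of $\sum_{t\in J}\langle\Delta,x_t\rangle^2$ and $|J|\,\|\Delta\|_P^2$ is, up to an absolute factor, at most the other plus $(d+\mathrm{size}(J))\Lambda$.*

*(d) $\mathbb E_X\,\xi(X)\xi(X)^\top\preceq(2/L)I_d$, and $\sum_{t\in S}\|\xi(x_t)\|^2\le2d\Lambda$ for every admissible $S$.*

*(e) Any $n$ disjoint admissible intervals contain $O(nLd\Lambda^2/\tau+n\sqrt d\,\Lambda)$ rounds with $x_t\notin\mathcal A$.*

**Lemma B.2.** *With probability at least $1-\delta$, the conclusions of Lemma B.1 hold and, for all $(\tau,L)$, all $n$ and all disjoint admissible intervals $S_1,\dots,S_n$,*
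$$\Big\|\sum_{i=1}^nz_{S_i}\Big\|\le6\Lambda^{3/2}\sqrt{nd+n^2\sqrt d}.$$

### B.2 Proof of Theorem 3.3

We work on the event of Lemma B.2. Fix a nonempty $J$ and $u\in K$. Put $a_t=\langle u,x_t\rangle$ and $D=\sum_{t\in J}(a_t-p_t)^2$. The regret on $J$ equals
$$4\sum_{t\in J}g_t(a_t-p_t)-D.\tag{5}$$
Split $J$, in time order, into stages $J_0,J_1,\dots$ with $|J_j|=2^j$, where the last stage may be shorter. There are at most $\Lambda$ stages. Put $k_j=\mathrm{size}(J_j)$ and $D_j=\sum_{t\in J_j}(a_t-p_t)^2$.

The first two stages contribute at most $6$ to the sum in (5). Fix $j\ge2$ and set
$$\tau=2^{j-2},\qquad s=\min J_j,\qquad W_j=D_{j-2}+(d+k_{j-2})\Lambda .$$
Then $|J_j|\le4\tau$ and $s>2\tau$.

**Step 1: a good vector is in the library.** Let $r$ minimize $\mathrm{err}_r(u)$ over $J_{j-2}$. By (a), $\tau\,\mathrm{err}_r(u)\lesssim W_j$. Put $\widehat u=\widehat u_{r,s}$ and $\Delta=u-\widehat u$. Since $\widehat u$ minimizes (2) up to an error $1$, part (b) gives
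$$\sum_{i=r}^{s-1}\langle\Delta,x_i\rangle^2\le4\sum_{i=r}^{s-1}(F_r(x_i)-\langle u,x_i\rangle)^2+2\lesssim(s-r)\,\mathrm{err}_r(u)+d\Lambda .$$
By (c), the same bound holds for $(s-r)\|\Delta\|_P^2$. The window $[r,s-1]$ contains $J_{j-1}$, so $s-r\ge\tau$ and $\tau\|\Delta\|_P^2\lesssim W_j$. Applying (c) to $J_j$ and to $\{1,\dots,2\tau\}$, and using $\|\Delta\|\le2B$, we get
$$\sum_{t\in J_j}\langle\Delta,x_t\rangle^2\lesssim W_j+k_j\Lambda,\qquad\Delta^\top M_{2\tau}\Delta\lesssim W_j.\tag{6}$$

**Step 2: comparison with $\widehat u$.** The recall probe of $\widehat u$ is available throughout $J_j$. Its values are $f_t=a_t-p_t-\langle\Delta,x_t\rangle$. Apply (4) on each of the $k_j$ intervals of $J_j$. The Cauchy–Schwarz inequality and (6) yield
$$\sum_{t\in J_j}g_tf_t\le\sqrt{\Lambda k_j\Big(k_j+\sum_{t\in J_j}f_t^2\Big)}\lesssim\sqrt{\Lambda k_j(D_j+W_j)}+k_j\Lambda.\tag{7}$$

**Step 3: from $\widehat u$ to $u$.** It remains to bound $\sum_{t\in J_j}g_t\langle\Delta,x_t\rangle$. Cut each maximal interval of $J_j$ into pieces according to the binary expansion of its length. Let $\mathcal S_L$ be the family of pieces of length $L$, and let $n_L=|\mathcal S_L|$. These pieces are $(\tau,L)$-admissible. We have $n_L\le k_j$ and $\sum_Ln_LL\le4\tau$, and $L$ takes at most $\Lambda$ values.

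A round of a piece in $\mathcal S_L$ with $x_t\notin\mathcal A_{\tau,L}$ contributes at most $2$. By (e), all such rounds together contribute $O(\Lambda^2(d+k_j\sqrt d))$. By (6) and Lemma B.2, the other rounds contribute
$$\sum_L\sqrt{\frac L\tau}\Big\langle M_{2\tau}^{1/2}\Delta,\sum_{S\in\mathcal S_L}z_S^{\tau,L}\Big\rangle\lesssim\Lambda^{3/2}\sqrt{W_j(d+k_j\sqrt d)}\sum_L\sqrt{\frac{n_LL}\tau}\lesssim\Lambda^2\sqrt{W_j(d+k_j\sqrt d)} .$$
Put $\Gamma_j=d+k_j\sqrt d$. Adding (7), we obtain
$$\sum_{t\in J_j}g_t(a_t-p_t)\lesssim\Lambda^2\sqrt{(D_j+W_j)\Gamma_j}+\Lambda^2\Gamma_j .$$

**Step 4: summation over the stages.** Let $\Gamma=\sum_{j\ge0}\Gamma_j$. Since $\sum_jk_j\le\mathrm{size}(J)+\Lambda$, we have $\Gamma\le2d\Lambda+\mathrm{size}(J)\sqrt d$. Also $\sum_{j\ge2}(D_j+W_j)\le2D+\Lambda\Gamma$. By the Cauchy–Schwarz inequality, (5) is at most
$$C\Lambda^2\sqrt{D\Gamma}+C\Lambda^{5/2}\Gamma-D\lesssim\Lambda^4\Gamma .$$
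This is the first claim. For the second, apply it to each value $u$ of the comparator with $J=\{t:u_t=u\}$. The numbers $\mathrm{size}(J)$ add up to at most $k+1$. ∎

### B.3 Proof of Lemma B.1

**Step 1: parts (a)–(c).** Take a $1/T$-net of $K$ with at most $(3BT)^d\le e^{d\Lambda/10}$ points. There are at most $T^{2n}\le e^{n\Lambda/10}$ sets $J$ with $\mathrm{size}(J)=n$.

For fixed net points and a fixed index set, the squares in (a), (b) and (c) lie in $[0,4]$. Their conditional means are $\mathrm{err}_t(u)$, $\mathrm{err}_r(u)$ and $\|\Delta\|_P^2$, respectively. Apply Lemma D.1 with $\lambda=(d+n)\Lambda$ in (a) and (c), and with $\lambda=2d\Lambda$ in (b). By the union bound, the failure probability is at most $(3+T^2)e^{-\Lambda}$. Passing from the net to $K$ changes each sum by $O(1)$.

**Step 2: part (d).** Condition on $\mathcal F_\tau$ and put $\Omega=M_\tau+\tau\,\mathbb E_XXX^\top\mathbb 1(X\in\mathcal A)$. The matrices
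$$\Omega^{-1/2}x_tx_t^\top\Omega^{-1/2}\,\mathbb 1(x_t\in\mathcal A),\qquad\tau<t\le2\tau,$$
are independent and have norm at most $\varepsilon=\varepsilon_{\tau,L}$. Add to them $\Omega^{-1/2}M_\tau\Omega^{-1/2}$, split into $\lceil1/\varepsilon\rceil$ equal parts. The whole sum has expectation $I_d$. By Lemma D.2, $M_{2\tau}\succeq\Omega/2$ except with probability $de^{-1/(8\varepsilon)}\le de^{-\Lambda}$. This gives the first claim.

The variables $\|\xi(x_t)\|^2$ lie in $[0,\sqrt d]$, and on this event their conditional means are at most $2d/L$. Lemma D.1 with $\lambda=\Lambda$ bounds their sum over $S$ by $4d+\sqrt d\,\Lambda\le2d\Lambda$.

**Step 3: part (e).** We have $\det M_t=(1+x_t^\top M_{t-1}^{-1}x_t)\det M_{t-1}$ and $\log(\det M_\tau/\det M_0)\le d\Lambda/2$. Hence at most $d\Lambda/\varepsilon$ rounds $t\le\tau$ satisfy $x_t^\top M_{t-1}^{-1}x_t>\varepsilon$. Since $M_{t-1}\preceq M_\tau$, the conditional probability of each such event is at least $P(\mathcal A^c)$. Lemma D.1 with $\lambda=\Lambda$ gives
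$$P(\mathcal A^c)\le\frac{4d\Lambda}{\varepsilon\tau}\le\frac{32d\Lambda^2}\tau+\frac{4\sqrt d\,\Lambda}L .$$
For each of the at most $T^n$ families of $n$ intervals, Lemma D.1 with $\lambda=n\Lambda$ bounds the count in (e) by $2nL\,P(\mathcal A^c)+n\Lambda$.

There are at most $T^2$ pairs $(\tau,L)$. The total failure probability of the three steps is therefore at most $10dT^3e^{-\Lambda}\le\delta/2$. ∎

### B.4 Proof of Lemma B.2

The variables $\langle z_S,\xi(X)\rangle$ may have heavy tails. We handle them by an induction in which the bound being proved also serves as the truncation level.

Fix $(\tau,L)$ and disjoint admissible intervals $S_1,\dots,S_n$ in time order. Write $z_i=z_{S_i}$ and $\xi_t=\xi(x_t)$, and put
$$\zeta=2\sqrt d\,\Lambda,\qquad q=\Lambda^{3/2}\sqrt{nd+n^2\sqrt d},\qquad\psi(a)=\min\{a^2/\zeta,\,|a|\}.$$

**Step 1: one interval.** On the event of Lemma B.1, inequality (4) for the $d$ coordinate probes and part (d) give $\|z_i\|^2\le\Lambda(d+2d\Lambda)\le\zeta^2$.

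**Step 2: two intervals.** Separating the terms with $|a_t|\le\zeta$ from the others shows that $(\sum_ta_t^2)^{1/2}\le\zeta+\sum_t\psi(a_t)$ for all real numbers $a_t$. For $r<i$, inequality (4) for the correlation probe of $S_r$ on $S_i$ therefore gives
$$|\langle z_r,z_i\rangle|\le\sqrt\Lambda\Big(2\zeta+\sum_{t\in S_i}\psi(\langle z_r,\xi_t\rangle)\Big).\tag{8}$$

**Step 3: a truncated sum.** For $t\in S_i$, define
$$Y_t=\sum_{r<i}\psi(\langle z_r,\xi_t\rangle),\qquad\overline Y_t=\min\{Y_t,\,6d^{1/4}q\}.$$
The vectors $z_r$ with $r<i$ are $\mathcal F_{t-1}$-measurable. On the event of Lemma B.1, part (d) and Step 1 give
$$\mathbb E[\overline Y_t\mid\mathcal F_{t-1}]\le\sum_{r<i}\frac{2\|z_r\|^2}{L\zeta}\le\frac{2n\zeta}L .$$
Apply Lemma D.1 with $\lambda=n\Lambda$ to every $(\tau,L)$ and every family of intervals. Outside an additional event of probability at most $\sum_{n\ge1}T^{n+2}e^{-n\Lambda}\le\delta/2$, we obtain
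$$\sum_{t\in S_1\cup\dots\cup S_n}\overline Y_t\le4n^2\zeta+6n\Lambda d^{1/4}q.\tag{9}$$

**Step 4: induction.** Let $Q_0=0$ and $Q_i=\max_{\sigma\in\{\pm1\}^i}\|\sum_{r\le i}\sigma_rz_r\|$. This sequence is non-decreasing. Suppose that $Q_{i-1}\le6q$. Then, for all $t\in S_1\cup\dots\cup S_i$,
$$Y_t\le\sum_{r<i}|\langle z_r,\xi_t\rangle|\le Q_{i-1}\|\xi_t\|\le6d^{1/4}q ,$$
so $Y_t=\overline Y_t$ on these rounds. Expanding the square and using Step 1, (8) and (9), we get
$$Q_i^2\le n\zeta^2+2\sqrt\Lambda\big(5n^2\zeta+6n\Lambda d^{1/4}q\big)=4nd\Lambda^2+20n^2\sqrt d\,\Lambda^{3/2}+12\Lambda^{3/2}nd^{1/4}q .$$
The right-hand side is at most $20q^2+12q^2<36q^2$. By induction, $Q_n\le6q$. ∎

## Appendix C. Proofs of the Results from Section 4

### C.1 From tracking to testing

The *gain* of a comparator is $\sum_t[y_t^2-(y_t-\langle u_t,x_t\rangle)^2]$. The statistic (3) equals the gain minus $R_T$.

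**Lemma C.1.** *Suppose that an instance of a testing problem is mapped, in randomized polynomial time, to a data sequence of length $T\to\infty$ with labels $\pm1$. Let $G/\log T\to\infty$, and assume the following.*

1. *Under the null, each $y_t$ is a uniform sign independent of the past and of $x_t$.*
2. *Under the alternative, with probability $1-o(1)$ over the instance, some comparator has expected gain at least $G$, and a given polynomial-time forecaster has expected regret at most $G/2$ against it. Both expectations are conditional on the instance.*

*Then the problem has a polynomial-time test with vanishing errors.*

*Proof.* Run the map and the forecaster $T^2$ times with fresh randomness. Reject the null if $\widehat S_T>G/4$ in some run.

Under the null, $e^{\widehat S_t/2}=\prod_{j\le t}e^{y_jp_j-p_j^2/2}$ is a supermartingale. Hence the test rejects with probability at most $T^2e^{-G/8}\to0$.

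For an instance as in condition 2, we have $\mathbb E\widehat S_T\ge G/2$ and $\widehat S_T\le T$. Each run therefore rejects with probability at least $G/(4T)\ge1/T$. The runs are independent given the instance, so all of them fail with probability at most $e^{-T}$. ∎

### C.2 Proof of Theorem 4.2

Suppose that such a forecaster exists. Take $n=d^{\lceil(c+2)/(2\varepsilon)\rceil}$, $N=n^2d$ and $\kappa=\lfloor d^{(1-\varepsilon)/2}\rfloor$. These parameters satisfy the conditions of Conjecture 4.1.

For each row $i$ of $A$, play $d$ rounds with independent features from $P$. When $e_j$ appears for the first time in this row, give the label $A_{ij}$. On later appearances, give a fresh uniform sign. For fixed $A$, this process obeys Assumption 3.2. Under the null, condition 1 of Lemma C.1 holds, because each entry of $A$ is used at most once.

Under the alternative, let $u$ be the indicator of the planted columns. Consider the comparator equal to $u$ on the planted rows and to $0$ elsewhere. It has at most $2n$ switches. In a planted row, the first appearance of a planted column gains $1$, and each repetition gains $-1$ on average. The column appears with probability $\beta\ge1-1/e$, and its expected number of appearances is $1$. Its expected gain is thus $2\beta-1>1/4$, and we may take $G=n\kappa/4$.

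Since $T=n^2d^2$, we have $d^cT^{1/2-\varepsilon}\le d^{c+1}n^{1-2\varepsilon}\le n$. The expected regret is at most $n(1+2d^{1/2-\varepsilon})\log^c(dT)=o(G)$. Lemma C.1 now contradicts Conjecture 4.1. ∎

### C.3 Proof of Theorem 4.3

**Step 1: the reduction.** For large $d$, choose an odd integer $\nu\in[d^{3/2}/2,\,d^{3/2}]$. Process the observed vectors block by block. For each vector $\omega$, draw $\nu$ uniform signs, and let $\sigma$ be the sign of their sum. Play $\nu$ rounds with these signs as labels and with the common feature
$$x=\frac{\sigma\omega}{2\sqrt d}\,\mathbb 1(\|\omega\|\le2\sqrt d).$$
Under the null, $\omega$ is symmetric, so the features are independent of all labels. Hence condition 1 of Lemma C.1 holds.

Under the alternative, no vector is truncated with probability $1-o(1)$. Use the comparator $v$ on the planted blocks and $0$ elsewhere. For a planted vector, $\langle v,x\rangle=\sigma\mu$ with $\mu\sqrt\nu\in[1/(4\sqrt2),\,1/2]$. By Khintchine's inequality, its $\nu$ rounds have expected gain
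$$2\mu\,\mathbb E\Big|\sum y_t\Big|-\nu\mu^2\ge\mu\sqrt\nu\,(\sqrt2-\mu\sqrt\nu)\ge\frac17 .$$
Take $G=nL/7$. Since $T=NL\nu\le n^2d^4$, we have $d^cT^{1/2-\varepsilon}\le n$. The expected regret is at most $n(1+2d^{1-\varepsilon})\log^c(dT)=o(G)$, and Lemma C.1 proves (i).

**Step 2: Hermite expansion.** Let $h_\beta$ denote the orthonormal Hermite polynomials, indexed by multi-indices $\beta$. By the Cauchy–Schwarz inequality, (ii) follows if
$$\Sigma:=\sum_{|\beta|\le d/L}(\mathbb E_1h_\beta)^2\le e^{7/d}.$$
Let $U$ be uniform on $[\gamma/2,\gamma]$. Put $c_j=\mathbb Eh_j(U)$ and $\Phi(\rho)=\sum_{j\ge0}c_j^2\rho^j$. A vector $\omega$ planted in direction $v$ satisfies
$$\mathbb E_v\,e^{\langle t,\omega\rangle-\|t\|^2/2}=\sum_{j\ge0}\frac{c_j\langle t,v\rangle^j}{\sqrt{j!}} .$$
Comparing coefficients gives $\mathbb E_vh_\beta(\omega)=c_j\sqrt{j!/\beta!}\;v^\beta$ for $|\beta|=j$. Hence
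$$\sum_{|\beta|=j}\mathbb E_vh_\beta(\omega)\,\mathbb E_{v'}h_\beta(\omega)=c_j^2\langle v,v'\rangle^j .$$
Write $\Sigma$ using two independent copies $(v,I)$ and $(v',I')$ of the direction and the set of planted blocks. Only the $L|I\cap I'|$ vectors planted in both copies contribute non-constant factors. Thus $\Sigma$ is the expectation of the power series $\Phi(\rho)^{L|I\cap I'|}$, truncated at degree $d/L$ and evaluated at $\rho=\langle v,v'\rangle$.

**Step 3: bounding the series.** The series has non-negative coefficients, and $\mathbb E\langle v,v'\rangle^j\le(j/d)^{j/2}\le L^{-j/2}$ for $j\le d/L$. Therefore $\Sigma\le\mathbb E\,\Phi(L^{-1/2})^{L|I\cap I'|}$. For $0\le\rho\le2^{-1/2}$, Jensen's inequality and Mehler's formula give
$$\Phi(\rho)\le\mathbb E\sum_jh_j(U)^2\rho^j=(1-\rho^2)^{-1/2}\,\mathbb Ee^{U^2\rho/(1+\rho)}\le e^{\rho^2+\gamma^2\rho}.$$
Hence $\Phi(L^{-1/2})^L\le e^{1+\sqrt{L/d}}\le e^2$. Finally, $\mathbb E\binom{|I\cap I'|}j\le(n^2/N)^j/j!$, so
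$$\Sigma\le\sum_{j\ge0}(e^2-1)^j\,\mathbb E\binom{|I\cap I'|}j\le e^{7n^2/N}=e^{7/d}.\qquad∎$$

## Appendix D. Auxiliary Results

**Lemma D.1.** *Let $Y_t\in[0,b]$ be $\mathcal F_t$-measurable, and put $\mu_t=\mathbb E[Y_t\mid\mathcal F_{t-1}]$. For a fixed set of rounds and $\lambda>0$, each of the inequalities*
$$\sum Y_t\le2\sum\mu_t+b\lambda,\qquad\sum\mu_t\le2\sum Y_t+2b\lambda$$
*fails with probability at most $e^{-\lambda}$.*

*Proof.* On $[0,1]$ we have $e^y\le1+2y$ and $e^{-y}\le1-y/2$. Hence $\exp\sum(Y_t-2\mu_t)/b$ and $\exp\sum(\mu_t/2-Y_t)/b$ are supermartingales. Markov's inequality gives both claims. ∎

**Lemma D.2** (matrix Chernoff bound; Tropp, 2012). *Let $Y_1,\dots,Y_n$ be independent positive semidefinite $d\times d$ matrices with $\|Y_i\|\le\varepsilon$ and $\sum_i\mathbb EY_i=I_d$. Then $\sum_iY_i\succeq I_d/2$ with probability at least $1-de^{-1/(8\varepsilon)}$.*
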